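\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\KL}{KL}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Marginal Normality Implies Joint Normality\\ in Convex Gaussian Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
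\maketitle

\begin{abstract}
Log-linear volatility models are often motivated by the nearly normal marginal distribution of log-integrated volatility, although marginal distributions say nothing about dynamics in general. This paper justifies the inference whenever the log spot variance is a Gaussian process, or a convex functional of one. We prove that finitely many convex functionals of a Gaussian process are asymptotically jointly normal as soon as each is asymptotically normal. No stationarity, mixing, or moment condition is needed, and the convergence is in total variation when the limit is non-singular. The total variation distance of one such functional from normality is at most four times its skewness. For functionals with $L^3$ gradients, we bound the joint error for smooth test functions by cube roots of the marginal third cumulants, with the optimal constant. For a fixed number of lags and uniformly non-singular correlations, nearly normal marginals therefore make log-linear forecasts nearly optimal among all forecasts based on those lags. For stationary log-Gaussian volatility with non-negative, non-increasing autocovariance, we also bound the distance from normality uniformly in the aggregation horizon.
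\end{abstract}

\section{Introduction}

Volatility forecasts are commonly built from realized volatility, which estimates the integrated volatility of a trading day. Many successful forecasting equations are linear in the logarithm of this quantity. Examples are the Gaussian auto-regressions of \citet{ABDL03}, the realized exponential GARCH model \citep{HH16}, and the exponential realized GARCH-It\^o (ERGI) model \citep{Kim21}. A standard argument for taking logarithms is distributional. \citet{ABDL01} found that log realized volatility is nearly normal, and that it stays so under temporal aggregation. \citet{Kim21} starts from a nearly straight normal QQ-plot and infers that a linear auto-regression should describe log-volatility well.

This inference has a gap. A QQ-plot describes one day, whereas a forecast depends on the joint law of several days. For instance, let $\Phi$ be the standard normal distribution function, let $Y_0$ be standard normal, and set $Y_{k+1}=\Phi^{-1}(1-|2\Phi(Y_k)-1|)$. The $Y_k$ are standard normal and uncorrelated, so linear forecasts are useless, yet a non-linear forecast is exact. \citet{Kim21} and \citet{Song26} obtain log-linear dynamics by designing the spot variance for that purpose. For the usual models, in which the log spot variance is a Gaussian process \citep{GJR18,BCPV23}, the law of integrated volatility is not tractable. Normal approximations are known in particular regimes, such as small volatility of volatility \citep{Duf04,BKM13} and long horizons with short memory \citep{BM83}. Other regimes have non-normal limits \citep{BBM05}, and the extreme upper tail has its own theory \citep{LX14}. These results do not say what can be concluded from the marginal law when the regime is unknown.

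In this paper, we show that the inference is valid for all log-Gaussian models and for a much larger class. The reason is that log-integrated volatility is a convex functional of the Gaussian noise. Our main result is that, for convex functionals, \emph{asymptotic normality of each coordinate implies asymptotic joint normality}, without any further assumption. We then quantify this principle. The skewness of a convex functional controls its total variation distance from the normal law. When the gradients are in $L^3$, the marginal third cumulants control the joint law, through an inequality whose exponent and constant are optimal. It follows that nearly normal marginals make log-linear forecasts nearly optimal, for a fixed number of lags and correlations bounded away from singularity. Finally, for stationary log-Gaussian models with non-negative, non-increasing autocovariance, we bound the skewness at all horizons simultaneously.

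The closest earlier results concern a fixed Wiener chaos. There, the fourth moment characterizes asymptotic normality \citep{NP05}, and marginal normality implies joint normality \citep{PT05}. For quadratic variations of stationary Gaussian sequences, the third moment suffices \citep{NV16}. Convex functionals generally have infinitely many chaos components, and their variance may escape to arbitrarily high orders, so these theorems do not apply. Second-order Poincar\'e inequalities \citep{Cha09,NPR09} cover general functionals, but require estimates of the Hessian as an input. We extract the necessary information from the marginal law. It is known that Ehrhard's inequality \citep{Ehr83} makes convex functionals right-skewed; see \citet{vZ64} and \citet{Val19}. Our main proof uses the variational formula of \citet{BD98}, which was combined with convexity by \citet{Bor00} and \citet{Chen23}. Its key step is modeled on the splitting argument of \citet{CG71}. To our knowledge, the passage from marginal to joint normality and the multivariate inequality are new.

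Section \ref{sec-model} introduces the models and states the normality results. Section \ref{sec-forecast} treats forecasting, and Section \ref{sec-conc} concludes. The proofs are in Section \ref{sec-proof}.

\section{Convex Gaussian volatility models}\label{sec-model}

Let $Z=(Z_1,Z_2,\ldots)$ be independent standard normal variables.

\begin{definition}
A random variable is a \emph{convex functional} if it is a limit in probability of variables $f(Z_1,\ldots,Z_m)$ with $f:\R^m\to\R$ convex, where $f$ and $m$ may vary. We denote the class of convex functionals by $\CC$. A spot variance $\sigma_t^2$ follows a \emph{convex Gaussian volatility model} if $G_t=\log\sigma_t^2$ has c\`adl\`ag paths and $G_t\in\CC$ for every $t$. The model is \emph{log-Gaussian} if $G_t=\mu(t)+\langle x_t,Z\rangle$ for deterministic $\mu(t)\in\R$ and $x_t\in\ell^2$.
\end{definition}

Every c\`adl\`ag Gaussian process has the last form. Thus rough paths, long memory, and intraday seasonality are all allowed. For a bounded interval $I$ of positive length, put
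$$
IV(I)=\int_I\sigma_t^2dt,\qquad Y(I)=\log IV(I).
$$
The class $\CC$ is a convex cone that contains the constants. It is closed under limits in probability and under $(F,F')\mapsto\log(e^F+e^{F'})$. Riemann sums therefore show that
\begin{equation}\label{eq-convex}
Y(I)\in\CC\quad\text{for every }I.
\end{equation}
The same closure properties allow $\sigma_t^2$ to be a sum of log-Gaussian factors and a positive floor. Adding a Gaussian measurement error $\langle x,Z\rangle$ to $Y(I)$ also preserves \eqref{eq-convex}.

\begin{remark}
By Theorem 1(a) of \citet{Kim21} and It\^o's formula, the daily log-integrated volatilities of the ERGI model are a linear filter of the convex functionals
$\nu\int_{k-1}^k(k-t)e^{\beta(k-t)}(W_t-W_{k-1})^2dt$, where $\nu\ge0$. In the notation of that paper, the filter weights are non-negative when $\beta^g\geq0$ and $\gamma+\beta^g\geq0$. In this case, with deterministic initial values, the daily ERGI log-integrated volatilities belong to $\CC$ as well.
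\end{remark}

We write $\TV(F,F')=\sup_A|\PP(F\in A)-\PP(F'\in A)|$. Our main result is the following.

\begin{theorem}\label{thm-joint}
Fix $d$, and let $F_n=(F_{n,1},\ldots,F_{n,d})$ have coordinates in $\CC$. Suppose that $F_{n,i}\overset{d}{\to}N(0,1)$ for each $i$.
\begin{enumerate}
\item[(a)] Every subsequential limit in distribution of $F_n$ is multivariate normal.
\item[(b)] If $F_n\overset{d}{\to}N(0,\Sigma)$ and $\Sigma$ is non-singular, then the convergence holds in total variation.
\end{enumerate}
\end{theorem}

By \eqref{eq-convex}, Theorem \ref{thm-joint} applies to log-integrated volatilities with any centering and any positive scaling. The model and the intervals may change arbitrarily with $n$. The coordinates may refer to different days, different horizons, or different assets driven by the same $Z$. Outside finance, the theorem applies to suprema of Gaussian processes and to free energies of systems with Gaussian disorder.

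\subsection{Relationship with the skewness}

For non-constant $F\in L^2$, let $\bar F=(F-\E F)/\sqrt{\var F}$. For $F\in L^3$, let $\kappa(F)=\E(F-\E F)^3$, and let $\sk(F)=\E\bar F^3$ when $F$ is not constant.

\begin{theorem}\label{thm-skew}
Let $F\in\CC\cap L^3$ be non-constant. Then $\sk(F)\ge0$, and
\begin{equation}\label{eq-skew}
\sup_h|\E h(\bar F)-\E h(Z_1)|=\frac{\sk(F)}6,\qquad \TV(\bar F,Z_1)\le4\sk(F),
\end{equation}
where the supremum is over $h\in C^2(\R)$ such that $h''$ is $1$-Lipschitz.
\end{theorem}

By Theorems \ref{thm-joint} and \ref{thm-skew}, vanishing marginal skewnesses force joint normality. The next theorem gives the rate. Let $D$ be the gradient with respect to $Z$, and let $\DD^{k,r}$ be the Gaussian Sobolev space of functionals with $k$ derivatives in $L^r$ \citep{NP12}.

\begin{theorem}\label{thm-rate}
Let $h\in C^3(\R^d)$ have bounded third derivatives. For a centered vector $F=(F_1,\ldots,F_d)$, let $N$ be a centered normal vector with the same covariance matrix.
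\begin{enumerate}
\item[(a)] If each $F_i\in\CC\cap\DD^{1,3}$, then
\begin{equation}\label{eq-rate}
|\E h(F)-\E h(N)|\le\sum_{i,j,k}\|\partial_{ijk}h\|_\infty\Big(\frac{\kappa(F_i)}2\Big)^{1/3}\|DF_j\|_3\|DF_k\|_3 .
\end{equation}
Already for $d=2$, the right side cannot be multiplied by a constant less than one.
\item[(b)] Consider a log-Gaussian model with $0\le\cov(G_t,G_u)\le s^2$ for all $t,u$. Let $F_i=\overline{Y(I_i)}$, where $I_1,\ldots,I_d$ are any intervals for which $Y(I_i)$ is not constant. Then
$$
|\E h(F)-\E h(N)|\le(1+s^2)e^{s^2}\sum_{i,j,k}\|\partial_{ijk}h\|_\infty\Big(\frac{\sk(F_i)}2\Big)^{1/3}.
$$
The exponent $1/3$ cannot be increased, even at the cost of a larger constant.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{thm-rate}(b), Lemma \ref{lem-grad} and the Poincar\'e inequality $\var(F_i^2)\le4\E[F_i^2|DF_i|^2]$ bound $\E F_i^4$ in terms of $s$. Hence, along a sequence of such models with bounded $s$, three properties are equivalent: the skewnesses tend to zero, the marginals are asymptotically normal, and all joint limits are normal.
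\end{remark}

\subsection{Temporal aggregation}

We next give conditions under which the skewness is small at every horizon.

\begin{theorem}\label{thm-horizon}
Consider a log-Gaussian model in which $G$ is stationary with variance $s^2>0$. Suppose that its autocovariance $c$ is non-negative and non-increasing on $[0,\infty)$. Let
$$
v_T=\frac1{T^2}\int_0^T\!\!\int_0^Tc(t-u)\,du\,dt,\qquad b(s)=e^{s^2}\Big(\frac{25}8e^{7s^2}-3\Big).
$$
Then, for every $T>0$,
$$
\sk\{Y([0,T])\}\le b(s)\sqrt{v_T},\qquad \sk\{IV([0,T])\}\ge3\sqrt{v_T},
$$
and $\TV(\overline{Y([0,T])},Z_1)\le4b(s)\sqrt{v_T}\le4s\,b(s)$.
\end{theorem}

Since $b(0)=1/8$, the logarithm leaves at most a fraction $1/24+O(s^2)$ of the skewness as $s\to0$, uniformly over horizons and over these autocovariances. For fixed $s$, the distance from normality tends to zero as $T\to\infty$ whenever $c(t)\to0$, however slowly. We have not optimized the growth of $b(s)$, and the bound is numerically crude unless $s$ is small.

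\section{Forecasting}\label{sec-forecast}

\subsection{A forecasting setup}

Let $Y_0$ be the log-integrated volatility to be forecast, and let $Y_1,\ldots,Y_p$ be its first $p$ lags. A forecast $H$ is a Borel function of $(Y_1,\ldots,Y_p)$. We call it \emph{log-linear} if $H=\omega+\sum_{j=1}^p\beta_jY_j$. We consider the risks
$$
\mathrm{MSE}(H)=\E(Y_0-H)^2,\qquad \mathrm{QLIKE}(H)=\E\big[e^{Y_0-H}-(Y_0-H)-1\big].
$$
Up to a term free of $H$, the second is the negative expected quasi-likelihood used by \citet{Kim21}.

\subsection{Near-optimality of log-linear forecasts}

\begin{assumption}\label{ass}
For constants $\rho>0$ and $\delta>0$:
\begin{enumerate}
\item[(a)] $Y_0,\ldots,Y_p\in\CC\cap L^2$ are non-constant, and all eigenvalues of their correlation matrix are at least $\rho$;
\item[(b)] $\sup_x|\PP(\bar Y_j\le x)-\Phi(x)|\le\delta$ for $j=0,\ldots,p$.
\end{enumerate}
\end{assumption}

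Assumption \ref{ass}(b) expresses that the QQ-plots are nearly straight. By Theorem \ref{thm-skew}, it holds if each skewness is at most $\delta/4$.

\begin{theorem}\label{thm-forecast}
For all $p\geq 1$, $\rho>0$, and $\varepsilon>0$, there is $\delta=\delta(p,\rho,\varepsilon)>0$ such that Assumption \ref{ass} implies the following.
\begin{enumerate}
\item[(a)] The law of $(Y_0,\ldots,Y_p)$ is within $\varepsilon$ in total variation of the normal law with the same mean and covariance matrix.
\item[(b)] Some log-linear $H^*$ satisfies $\mathrm{MSE}(H^*)\le(1+\varepsilon)\inf_H\mathrm{MSE}(H)$.
\end{enumerate}
Furthermore, for every $s>0$ there is $\delta'=\delta'(p,\rho,\varepsilon,s)>0$ with the following property.
\begin{enumerate}
\item[(c)] Suppose that the model is log-Gaussian with $\sup_t\var G_t\le s^2$, that Assumption \ref{ass}(a) holds, and that the $Y_j$ have equal variances and skewnesses at most $\delta'$. Then some log-linear $H^*$ satisfies $\mathrm{QLIKE}(H^*)\le(1+\varepsilon)\inf_H\mathrm{QLIKE}(H)$.
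\end{enumerate}
\end{theorem}

By part (a), the integrated volatility factors as $e^{Y_0}=e^{H}M$, where $H$ is log-linear and $M$ is, up to total variation $\varepsilon$, log-normal and independent of the $p$ lags. Thus the multiplicative structure that exponential realized GARCH models impose follows approximately from the marginal law.

\begin{remark}
The eigenvalue condition cannot be dropped. Take $Y_0=Z_2$, $Y_1=Z_1$, and $Y_2=\log(e^{Z_1}+\eta e^{Z_2})$, which are log-integrated volatilities of a piecewise constant log-Gaussian model. The marginals become normal as $\eta\to0$. For every $\eta>0$, however, the lags determine $Y_0$ exactly, while no log-linear forecast does.
\end{remark}

\section{Conclusions}\label{sec-conc}

For convex functionals of Gaussian noise, marginal normality forces joint normality, and the skewness measures the departure from it. This gives a rigorous route from a straight QQ-plot of log-integrated volatility to a log-linear forecasting equation, valid for every log-Gaussian spot variance.

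The forecasting result concerns population risks and a fixed number of lags. It does not restrict the coefficients to the GARCH(1,1) form, and its thresholds are not explicit. We also do not know whether the gradient norms in \eqref{eq-rate} can be replaced by a constant multiple of $\|F_j\|_3\|F_k\|_3$.

\section{Proofs}\label{sec-proof}

\subsection{Proof of Theorem \ref{thm-joint}}

We may assume that $F_{n,i}=f_{n,i}(Z_1,\ldots,Z_{m_n})$ with $f_{n,i}$ finite and convex. Indeed, we can choose such approximants within $1/n$ of $F_n$ in probability. For (b), total variation is lower semicontinuous under weak convergence, so we can also require that their distance from $N(0,\Sigma)$ is at least that of $F_n$ minus $1/n$. We usually omit the index $n$.

Let $B$ be a standard Brownian motion in $\R^{m}$. Let $\mathcal H$ be the Hilbert space of $\R^m$-valued processes $u$, progressively measurable for the augmented filtration of $B$, with $\|u\|^2=\E\int_0^1|u_t|^2dt<\infty$. Write $B^u=B_1+\int_0^1u_tdt$. The formula of \citet{BD98} states that, for every bounded Borel function $\phi$,
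\begin{equation}\label{eq-BD}
\log\E e^{\phi(B_1)}=\sup_{u\in\mathcal H}\Big\{\E\phi(B^u)-\frac12\|u\|^2\Big\}.
\end{equation}
Let $\gamma$ be the law of $B_1$, and let $\nu_u$ be the law of $B^u$. By \eqref{eq-BD} and the variational formula for relative entropy,
\begin{equation}\label{eq-KL}
\KL(\nu_u\,\|\,\gamma)\le\|u\|^2/2.
\end{equation}
The key fact is that an asymptotically normal convex functional responds linearly, in mean, to every drift $u$.

\begin{lemma}\label{lem-linear}
There are $M_n\to\infty$, $\lambda_n\to\infty$, and $a_{n,i}\in\mathcal H$ such that, for all large $n$, the functions $g_i=\max\{-M,\min(f_i,M)\}$ satisfy $\log\E e^{g_i(B_1)}\le1$ and
\begin{equation}\label{eq-linear}
|\E g_i(B^u)-\langle a_i,u\rangle|\le\frac{5(1+\|u\|^2)}{\lambda}\qquad\text{for all }u\in\mathcal H.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-linear}.}
We omit $i$. Put $w=2M\mathbf 1_{\{f>M\}}$ and $g^*=g+w$. For all $x,y$,
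\begin{equation}\label{eq-mid}
2g\Big(\frac{x+y}2\Big)\le g^*(x)+g^*(y).
\end{equation}
If $f(x),f(y)\le M$, this follows from the convexity of $\max(f,-M)$. Otherwise the right side is at least $3M-M=2M$.

Let $\Lambda(\theta)=\log\E e^{\theta g^*(B_1)}$, and consider the conditions
\begin{equation}\label{eq-cond}
|\Lambda(\lambda)-\Lambda(-\lambda)|\le1,\quad \log\E e^{\lambda w(B_1)}\le1,\quad |\E g(B_1)|\le\frac1\lambda,\quad \log\E e^{g(B_1)}\le1.
\end{equation}
Fix $\lambda$. If $f(B_1)$ is replaced by a standard normal variable, the four left sides tend to $0$, $0$, $0$, and $1/2$ as $M\to\infty$. So the inequalities are strict for some $M\ge\lambda$. For this $M$, all integrands are bounded and almost everywhere continuous functions of $f(B_1)$. Hence \eqref{eq-cond} holds for all large $n$. Letting $\lambda_n\to\infty$ slowly, we obtain \eqref{eq-cond} for every coordinate, with $M_n\ge\lambda_n$.

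By \eqref{eq-BD} with $\phi=-\lambda g^*$, there is $v\in\mathcal H$ such that
$$
\lambda\E g^*(B^v)\le1-\Lambda(-\lambda)-\tfrac12\|v\|^2 .
$$
By \eqref{eq-BD} with $\phi=\lambda g^*$, every $u\in\mathcal H$ satisfies
$$
\lambda\E g^*(B^{2u-v})\le\Lambda(\lambda)+\tfrac12\|2u-v\|^2 .
$$
The point $B^u$ is the midpoint of $B^v$ and $B^{2u-v}$. We add the two inequalities and use \eqref{eq-mid} and \eqref{eq-cond}. The terms in $\|v\|^2$ cancel, and with $a=-v/\lambda$ we get
\begin{equation}\label{eq-upper}
\E g(B^u)\le\langle a,u\rangle+\frac{1+\|u\|^2}{\lambda}.
\end{equation}
For the reverse bound, \eqref{eq-BD} gives $\lambda\E w(B^{\pm u})\le1+\|u\|^2/2$. Apply \eqref{eq-mid} to $B^u$ and $B^{-u}$, and then \eqref{eq-upper} to $-u$. This yields
$$
\E g(B^u)\ge2\E g(B_1)-\E g(B^{-u})-\frac{2+\|u\|^2}\lambda\ge\langle a,u\rangle-\frac{5+2\|u\|^2}\lambda .
$$
\done

\noindent\textbf{Proof of Theorem \ref{thm-joint}.}
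We begin with (a). Now let $f$ and $g$ denote the vectors $(f_i)$ and $(g_i)$. Fix $\theta\in\R^d$, and put $a_\theta=\sum_i\theta_ia_i$ and $\eta=5\sum_i|\theta_i|/\lambda$, so that $\eta\to0$. Inserting \eqref{eq-linear} into \eqref{eq-BD} and maximizing over $u$, we have, for large $n$,
$$
\frac{\|a_\theta\|^2}{2(1+2\eta)}-\eta\le\log\E e^{\theta^\top g(B_1)}\le\frac{\|a_\theta\|^2}{2(1-2\eta)}+\eta .
$$
Taking $\theta$ to be a coordinate vector shows that each $\|a_i\|$ is bounded. Thus every subsequence has a further subsequence along which the Gram matrix $(\langle a_i,a_j\rangle)$ converges to some $\Sigma$. Along it,
\begin{equation}\label{eq-mgf}
\log\E e^{\theta^\top g(B_1)}\to\tfrac12\theta^\top\Sigma\theta\qquad\text{for all }\theta\in\R^d,
\end{equation}
so $g(B_1)\overset d\to N(0,\Sigma)$. Since $\PP\{f(B_1)\ne g(B_1)\}\to0$, this proves (a).

For (b), the Gram matrices converge to the given $\Sigma$ along the whole sequence. We first show that $f$ is nearly affine, path by path, in the directions $a_\theta$. Let $\gamma_\theta$ be the probability measure proportional to $e^{\theta^\top g}\gamma$. By \eqref{eq-KL}, \eqref{eq-linear}, and \eqref{eq-mgf},
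$$
\KL(\nu_{a_\theta}\,\|\,\gamma_\theta)\le\tfrac12\|a_\theta\|^2-\E\,\theta^\top g(B^{a_\theta})+\log\E e^{\theta^\top g(B_1)}\to0 .
$$
Under $\gamma_\theta$, \eqref{eq-mgf} gives $g\overset d\to N(\Sigma\theta,\Sigma)$. The same holds for $f$, because $M\to\infty$. Pinsker's inequality therefore gives
\begin{equation}\label{eq-shift}
f(B^{a_\theta})-\Sigma\theta\overset d\to N(0,\Sigma)\qquad\text{for every }\theta.
\end{equation}
Define $\Delta(\theta)=f(B^{a_\theta})-f(B_1)-\Sigma\theta$. On each Brownian path, every coordinate $\Delta_i$ is convex in $\theta$ and vanishes at zero. Hence $\Delta_i(\theta)\le\Delta_i(k\theta)/k$ for $k\ge1$. By \eqref{eq-shift}, for $x>0$,
$$
\limsup_n\PP\{\Delta_i(\theta)>x\}\le2\{1-\Phi(kx/2)\}.
$$
Letting $k\to\infty$ shows that $\Delta_i(\theta)^+\to0$ in probability. The maximum of $\Delta_i$ over $[-2,2]^d$ is attained at a vertex, and $\Delta_i(\theta)\ge-\Delta_i(-\theta)$. So $\sup_{[-2,2]^d}|\Delta_i|\to0$ in probability. By convexity, the Lipschitz constant of $\Delta$ on $[-1,1]^d$ also tends to zero in probability.

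We now randomize $\theta$. Let $U$ be independent of $B$ and uniform on the centered ball $A_r\subset\R^d$ of radius $r$, where $r$ is so small that $\Theta=\Sigma^{-1}U\in[-1,1]^d$. Condition on $B$, and let $\ell$ be the Lipschitz constant of $t\mapsto\Delta(\Sigma^{-1}t)$ on $A_r$. If $\ell<1$, the map $t\mapsto t+\Delta(\Sigma^{-1}t)$ sends $A_r$ into $A_{(1+\ell)r}$ and has a $(1-\ell)^{-1}$-Lipschitz inverse on its image. The conditional density of $U+\Delta(\Theta)$ is thus at most $(1-\ell)^{-d}/|A_r|$. Its total variation distance from the law of $U$ is therefore at most $\{(1+\ell)/(1-\ell)\}^d-1$. Since $\ell\to0$ in probability,
$$
\TV\big(f(B^{a_\Theta}),\,f(B_1)+U\big)\to0 .
$$
Let $N\sim N(0,\Sigma)$ be independent of $U$. The density of $f(B_1)+U$ at $y$ is $\PP\{f(B_1)\in y-A_r\}/|A_r|$, which converges pointwise to the density of $N+U$. Scheff\'e's lemma gives convergence in total variation. Finally, \eqref{eq-KL} and Pinsker's inequality, applied conditionally on $\Theta$, give $\TV(B^{a_\Theta},B_1)\le Cr$ with $C$ free of $n$ and $r$. Altogether,
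$$
\limsup_n\TV(f(B_1),N)\le Cr+\TV(N+U,N).
$$
The right side tends to zero with $r$.
\done

\subsection{Proof of Theorem \ref{thm-skew}}

We may assume $F=\bar F$, and we write $\kappa=\E F^3$. Ehrhard's inequality \citep{Ehr83} states that
$$
\Phi^{-1}\{\gamma(tA+(1-t)A')\}\ge t\,\Phi^{-1}\{\gamma(A)\}+(1-t)\Phi^{-1}\{\gamma(A')\}
$$
for $t\in(0,1)$ and convex sets $A,A'\subset\R^m$ of positive measure. Applied to sublevel sets, it shows that the quantile function
$q(z)=\inf\{y:\PP(F\le y)\ge\Phi(z)\}$
is convex when $F$ is a convex function of finitely many $Z_j$. Convexity of $q$ passes to limits in distribution. Hence $F\overset d=q(Z_1)$ with $q$ convex and non-decreasing.

The first identity follows from the crossing argument of \citet{KN63}. Let $\Psi(x)=\PP(F>x)-\PP(Z_1>x)$. The set $J=\{z:q(z)\le z\}$ is an interval. We have $\Psi\le0$ on $J$ and $\Psi\ge0$ outside $J$. The first two moments agree, so $\int\Psi=\int x\Psi(x)dx=0$. Thus either $\Psi=0$ almost everywhere, or $J$ is bounded with distinct endpoints. In the second case, suppose that $h'$ is convex, and subtract from it the affine function that agrees with it at these endpoints. The difference has the sign of $\Psi$. So, in both cases,
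$$
\E h(F)-\E h(Z_1)=\int h'\Psi\ge0
$$
whenever $h'$ is convex with at most quadratic growth. Taking $h(x)=x^3/6$ gives $\kappa\ge0$. Taking $x^3/6\pm h(x)$, with $h''$ being $1$-Lipschitz, gives the first part of \eqref{eq-skew}, with equality at $x^3/6$.

For the second part, let $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$, and define
$$
\xi(z)=\frac{\E[q(Z_1);Z_1>z]}{\varphi(z)}=\int_0^1\E q'\big(rz+\sqrt{1-r^2}Z_1\big)dr,\qquad \Gamma=\xi q'.
$$
The second expression for $\xi$ is the one-dimensional case of the covariance formula \eqref{eq-cov} below. It applies because $0\le q'(z)\le q(z+1)-q(z)$ and $q(Z_1)\in L^3$ imply $q'(Z_1)\in L^2$. It shows that $\xi$, and hence $\Gamma$, is non-negative and non-decreasing. Integration by parts gives $\E[F\psi(F)]=\E[\Gamma(Z_1)\psi'(q(Z_1))]$ for Lipschitz $\psi\in C^1$ and for $\psi(x)=x^2$. In particular, $\E\Gamma(Z_1)=1$ and $\E[q(Z_1)\Gamma(Z_1)]=\kappa/2$.

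For continuous test functions with values in $[0,1]$, the solution of Stein's equation has derivative bounded by $2$ \citep[Chapter 3]{NP12}. Writing $\Gamma$ as a mixture of step functions, we obtain
\begin{equation}\label{eq-stein}
\TV(F,Z_1)\le2\E|\Gamma(Z_1)-1|\le4\int\Phi(a)\bar\Phi(a)\,d\Gamma(a).
\end{equation}
Put $q_0=q(0)$ and $\mu=\E|F-q_0|=\int q'\min(\Phi,\bar\Phi)$. For every $a$,
$$
\E[q(Z_1);Z_1>a]=\int q'(z)\Phi(z\wedge a)\bar\Phi(z\vee a)dz\ge\mu\,\Phi(a)\bar\Phi(a).
$$
The left side integrates against $d\Gamma$ to $\kappa/2$. By \eqref{eq-stein}, $\TV(F,Z_1)\le2\kappa/\mu$.

It remains to bound $\mu$ from below. The first part of \eqref{eq-skew} gives
$$
\E|F-q_0|^3\le\E|Z_1-q_0|^3+\kappa\le(\sqrt3+\kappa)(1+q_0^2)^{3/2}.
$$
The Cauchy--Schwarz inequality gives $(1+q_0^2)^2\le\mu\,\E|F-q_0|^3$. Hence $\mu\ge(\sqrt3+\kappa)^{-1}$, which exceeds $1/2$ when $\kappa\le1/4$. For $\kappa>1/4$, the claimed bound is trivial.
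\done

\subsection{Proof of Theorem \ref{thm-rate}}

We use standard Gaussian calculus \citep[Chapter 2]{NP12}. Let $L$ be the Ornstein--Uhlenbeck generator. Let $Q_rF(Z)=\E[F(rZ+\sqrt{1-r^2}Z')\mid Z]$, where $Z'$ is an independent copy of $Z$. For $F\in\DD^{2,3}$, put
$$
\xi_F=\int_0^1Q_rDF\,dr,\qquad S_F=D\xi_F=\int_0^1r\,Q_rD^2F\,dr .
$$
Then $\|\xi_F\|_3\le\|DF\|_3$, and
\begin{equation}\label{eq-cov}
\cov(F,K)=\E\langle\xi_F,DK\rangle\qquad\text{for }K\in\DD^{1,3/2}.
\end{equation}

\begin{lemma}\label{lem-id}
For $F,F',K\in\DD^{2,3}$,
\begin{align}
\cov(K,\langle\xi_F,DF'\rangle)&=\E\langle\xi_K,S_FDF'\rangle+\E\langle\xi_K,D^2F'\,\xi_F\rangle,\label{eq-i}\\
\E\langle\xi_K,D^2F\,\xi_K\rangle&=2\E\langle DK,S_F\xi_K\rangle-2\E\tr(S_FS_K^2),\label{eq-ii}\\
\kappa(F)&=3\E\langle\xi_F,D^2F\,\xi_F\rangle+2\E\tr S_F^3 .\label{eq-iii}
\end{align}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-id}.}
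Every term is continuous on $\DD^{2,3}$ by H\"older's inequality. So it suffices to consider polynomials in finitely many $Z_j$. Equation \eqref{eq-i} is \eqref{eq-cov} with the product rule. The Hermite expansion shows that $(1-L)\xi_K=DK$ and $(2-L)S_F=D^2F$. The product rule for $L$ then gives
$$
(2-L)(\xi_K\xi_K^\top)=DK\,\xi_K^\top+\xi_K(DK)^\top-2S_K^2 .
$$
Pairing this with $S_F$ and using the symmetry of $L$ proves \eqref{eq-ii}. Finally, for centered $F$, \eqref{eq-cov} and \eqref{eq-i} give
$$
\E F^3=2\E[F\langle\xi_F,DF\rangle]=2\E\langle\xi_F,S_FDF\rangle+2\E\langle\xi_F,D^2F\,\xi_F\rangle .
$$
Substituting \eqref{eq-ii} with $K=F$ proves \eqref{eq-iii}.
\done

In a log-Gaussian model, let $Y=Y(I)$ and $p_t=e^{G_t-Y}$ for $t\in I$. Differentiating Riemann sums and passing to the limit shows that $Y\in\DD^{2,r}$ for all $r<\infty$, with
\begin{equation}\label{eq-deriv}
DY=\int_Ix_tp_tdt,\qquad 0\preceq D^2Y=\int_Ix_tx_t^\top p_tdt-DY(DY)^\top .
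\end{equation}

\begin{lemma}\label{lem-grad}
If $0\le\langle x_t,x_u\rangle\le s^2$ for all $t,u\in I$, then, for $r\ge2$,
$$
\|DY\|_r^2\le(1+s^2)e^{(r-2)s^2}\var Y .
$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-grad}.}
By \eqref{eq-deriv},
$$
\|D^2Y\|_{\mathrm{HS}}^2\le\iint\langle x_t,x_u\rangle^2p_tp_u\,du\,dt\le s^2|DY|^2 .
$$
Let $\alpha_k$, $k\ge1$, be the variance of the $k$th chaos component of $Y$. Taking expectations gives $\sum k(k-1)\alpha_k\le s^2\sum k\alpha_k$. Since $(\sum k\alpha_k)^2\le\sum\alpha_k\sum k^2\alpha_k$, we obtain $\E|DY|^2=\sum k\alpha_k\le(1+s^2)\var Y$.

The variable $A=|DY|$ is bounded and satisfies $|DA|\le sA$. We may assume that it is not identically zero. The Gaussian logarithmic Sobolev inequality, $\mathrm{Ent}(K^2)\le2\E|DK|^2$, applied to $K=A^{r/2}$ gives
$$
\frac d{dr}\log\|A\|_r=\frac{\mathrm{Ent}(A^r)}{r^2\,\E A^r}\le\frac{s^2}2 .
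$$
Integrating from $2$ to $r$ finishes the proof.
\done

\noindent\textbf{Proof of Theorem \ref{thm-rate}.}
We first reduce (a) to smooth functionals. Each $F_i$ is an almost sure limit of finite-dimensional convex functions. For almost every $(Z_j)_{j>m}$, these converge almost everywhere on $\R^m$, and hence everywhere, to a convex function. It follows that $\E[F_i\mid Z_1,\ldots,Z_m]$ has a convex version. Its image under $Q_r$, $r<1$, is convex and belongs to $\DD^{2,3}$. These operations do not increase $\|DF_i\|_3$, and the resulting variables converge to $F_i$ in $L^3$ as $m\to\infty$ and $r\to1$. We may therefore assume that $F_i\in\DD^{2,3}$ and $D^2F_i\succeq0$.

Write $\xi_i$ and $S_i$ for $\xi_{F_i}$ and $S_{F_i}$. Put $\delta_i=(\kappa(F_i)/2)^{1/3}$, $e_i=\|DF_i\|_3$, and $\Gamma_{ij}=\langle\xi_i,DF_j\rangle$. We have $S_i\succeq0$, so both terms in \eqref{eq-iii} are non-negative, and $\E\|S_i\|_{\mathrm{op}}^3\le\delta_i^3$. Since $\tr(S_jS_K^2)\ge0$, \eqref{eq-ii} gives
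$$
\E\langle\xi_K,D^2F_j\,\xi_K\rangle\le2\delta_j\|DK\|_3^2
$$
for every $K\in\DD^{2,3}$, convex or not. In \eqref{eq-i}, we bound the first term by H\"older's inequality. We bound the second by the Cauchy--Schwarz inequality for the non-negative form $\E\langle\cdot,D^2F_j\,\cdot\rangle$. This gives
\begin{equation}\label{eq-Gamma}
|\cov(K,\Gamma_{ij})|\le(\delta_ie_j+2\delta_je_i)\|DK\|_3 .
\end{equation}
By density, \eqref{eq-Gamma} holds for all $K\in\DD^{1,3}$.

Take $N$ independent of $Z$, and let $K_{ij,t}=\E[\partial_{ij}h(\sqrt tF+\sqrt{1-t}N)\mid Z]$. We differentiate $\E h(\sqrt tF+\sqrt{1-t}N)$ in $t$, and use \eqref{eq-cov} and $\E\Gamma_{ij}=\cov(F_i,F_j)$. The result is
$$
\E h(F)-\E h(N)=\frac12\sum_{i,j}\int_0^1\cov(K_{ij,t},\Gamma_{ij})\,dt .
$$
Here $\|DK_{ij,t}\|_3\le\sqrt t\sum_k\|\partial_{ijk}h\|_\infty e_k$. By \eqref{eq-Gamma}, the absolute value is at most
$$
\frac13\sum_{i,j,k}\|\partial_{ijk}h\|_\infty(\delta_ie_j+2\delta_je_i)e_k .
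$$
By symmetry in $i$ and $j$, this is the right side of \eqref{eq-rate}.

To show that the constant is optimal, let $F_1=Z_1$, and let $F_2$ be the centered version of the convex functional $\{(\eta^{-1}+Z_2)^2+2Z_1^2\}^{1/2}$. Taylor's expansion gives, in $L^3$ as $\eta\downarrow0$,
$$
F_2=\text{constant}+Z_2+\eta Z_1^2-\eta^2Z_1^2Z_2+\eta^3\big(Z_1^2Z_2^2-\tfrac12Z_1^4\big)+O(\eta^4).
$$
The terms of order $\eta$ and $\eta^2$ in $\kappa(F_2)$ vanish. The coefficient of $\eta^3$ is
$$
\kappa(Z_1^2)-6\E[Z_2^2Z_1^2(Z_1^2-1)]+3\cov(Z_2^2,Z_1^2Z_2^2)=8-12+6=2 .
$$
Thus $\delta_1=0$, $\delta_2\sim\eta$, and $e_1=1$. For $h(y)=y_1^2y_2$, both sides of \eqref{eq-rate} are asymptotic to $2\eta$.

The bound in (b) follows from (a) and Lemma \ref{lem-grad} with $r=3$. For the exponent, take $G_t=\eta Z_1$ for $t<1/2$ and $G_t=\eta Z_2$ for $t\ge1/2$, with $I_1=[0,1]$ and $I_2=[1,2]$. Then $F_2=Z_2$ and
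$$
Y(I_1)=\tfrac\eta2(Z_1+Z_2)+\log\cosh\{\tfrac\eta2(Z_1-Z_2)\}.
$$
The two summands are independent, so $\sk(F_1)=O(\eta^3)$. On the other hand, $\E[F_1F_2^2]\sim\eta/\sqrt8$.
\done

\subsection{Proof of Theorem \ref{thm-horizon}}

After rescaling time and subtracting a constant from $G$, we may take $T=1$ and $\E G_t=0$. Write $Y=Y([0,1])$, $V=\var Y$, and $v=v_1$. Let $\psi(t)=\int_0^1c(t-u)du$, so that $\int_0^1\psi=v$. We claim that
\begin{equation}\label{eq-psi}
\psi(t)\ge\frac v2\quad\text{on }[0,1],\qquad\int_0^1\psi^2\le\frac{25}{24}v^2 .
\end{equation}
The first bound holds because $\int_0^1c\le\psi(t)\le2\int_0^1c$. For the second, $c$ is almost everywhere on $[-1,1]$ a positive mixture of the functions $\mathbf 1_{\{|t|<a\}}$, $0<a\le1$. By Minkowski's inequality, it suffices to treat one such function. Then $\psi(t)=\min(t,a)+\min(1-t,a)$. On $[0,1]$, this has mean $a(2-a)$ and variance $\frac23\alpha^3-\alpha^4$, where $\alpha=\min(a,1-a)$. The claim follows from $\alpha(2-\alpha)\le a(2-a)$ and
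$$
\alpha^2(2-\alpha)^2-24\big(\tfrac23\alpha^3-\alpha^4\big)=\alpha^2(5\alpha-2)^2\ge0 .
$$

By Jensen's inequality, $p_t\le\exp(G_t-\int_0^1G_udu)$. The exponent is centered normal with variance $s^2-2\psi(t)+v\le s^2$. Hence $\|p_t\|_k\le e^{ks^2/2}$. Jensen's inequality also gives $\E p_t\ge e^{-\E Y}\ge e^{-s^2/2}$. Since $|\E DY|^2\le V\le\E|DY|^2$ and $c\ge0$, \eqref{eq-deriv} yields
\begin{equation}\label{eq-V}
e^{-s^2}v\le V\le e^{2s^2}v .
\end{equation}

Put $\hat p_t=\int_0^1Q_rp_t\,dr$ and $\tilde p_t=\int_0^12rQ_rp_t\,dr$. Both are non-negative, with $L^3$ norms at most $e^{3s^2/2}$. By \eqref{eq-deriv}, $\xi_Y=\int x_t\hat p_tdt$ and $0\preceq S_Y\preceq\frac12\int x_tx_t^\top\tilde p_tdt$. Using H\"older's inequality and $\E\langle\xi_Y,DY\rangle=V$, we have
\begin{align*}
\E\langle\xi_Y,D^2Y\xi_Y\rangle&=\E\int p_t\Big(\int c(t-u)\hat p_udu\Big)^2dt-\E\langle\xi_Y,DY\rangle^2\le e^{9s^2/2}\int\psi^2-V^2,\\
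\E\tr S_Y^3&\le\frac{e^{9s^2/2}}8\iiint c(t-u)c(u-w)c(w-t)\,dw\,du\,dt\le\frac{s^2e^{9s^2/2}}8\int\psi^2 .
\end{align*}
Therefore, by \eqref{eq-iii}, \eqref{eq-psi}, and \eqref{eq-V},
$$
\kappa(Y)\le\Big\{\frac{25}{24}\Big(3+\frac{s^2}4\Big)e^{13s^2/2}-3\Big\}V^2\le\Big(\frac{25}8e^{7s^2}-3\Big)V^2 .
$$
Dividing by $V^{3/2}$ and using \eqref{eq-V} gives $\sk(Y)\le b(s)\sqrt v$. The total variation bound follows from Theorem \ref{thm-skew} and $v\le s^2$.

Finally, let $k_{tu}=e^{c(t-u)}-1\ge c(t-u)$. The variable $e^{-s^2/2}IV([0,1])$ has variance $\iint k_{tu}\ge v$. Its third cumulant is
$$
\iiint(3k_{tu}k_{tw}+k_{tu}k_{uw}k_{wt})\,dw\,du\,dt\ge3\Big(\iint k_{tu}\,du\,dt\Big)^2 .
$$
Its skewness is thus at least $3\sqrt v$.
\done

\subsection{Proof of Theorem \ref{thm-forecast}}

If one of the statements fails, there is a sequence of counterexamples with $\delta\to0$ or $\delta'\to0$. In either case, the standardized marginals converge to $N(0,1)$; for (c), this follows from Theorem \ref{thm-skew}. Their second moments equal one, so their squares are uniformly integrable. By Theorem \ref{thm-joint}(a), along a subsequence, $(\bar Y_0,\ldots,\bar Y_p)\overset d\to N(0,\Sigma)$, and the correlation matrices converge to $\Sigma$. The eigenvalues of $\Sigma$ are at least $\rho$. By Theorem \ref{thm-joint}(b), the convergence is in total variation. This contradicts the failure of (a).

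Let $W_n=(\bar Y_1,\ldots,\bar Y_p)$, and let $R_n$ be the residual of the linear projection of $\bar Y_0$ on $W_n$. The projection coefficients converge. Hence $(R_n,W_n)\to(R,W)$ in total variation, where $R$ is a non-degenerate normal variable independent of $W$. For $\tau\ge0$, define
$$
\ell_\tau(x)=x^2\int_0^1(1-r)e^{r\tau x}dr .
$$
This equals $x^2/2$ for $\tau=0$ and $\tau^{-2}(e^{\tau x}-1-\tau x)$ otherwise. For (b), set $\tau_n=0$. For (c), set $\tau_n=\sqrt{\var Y_0}$, which is at most $s$ by \eqref{eq-deriv} and the Poincar\'e inequality. We may assume $\tau_n\to\tau$. In both cases, the risk of a forecast is a fixed positive multiple of $\E\ell_{\tau_n}(R_n-\phi(W_n))$ for a Borel function $\phi$. Constant functions $\phi$ correspond to log-linear forecasts.

Let $r^*=\inf_{a\in\R}\E\ell_\tau(R-a)$. This infimum is positive and is attained at some $a^*$. We first claim that
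\begin{equation}\label{eq-riskup}
\E\ell_{\tau_n}(R_n-a^*)\to r^* .
\end{equation}
For (b), this is the convergence of second moments. For (c), $R_n$ is bounded in $L^3$ by the first part of \eqref{eq-skew}. Because the $Y_j$ have equal variances, $\tau_nR_n$ is a linear combination of the $Y_j-\E Y_j$ with bounded coefficients. Since $|DY_j|\le s$, Gaussian concentration shows that it is uniformly sub-Gaussian. The bound $\ell_{\tau_n}(x)\le x^2e^{\tau_n|x|}$ and H\"older's inequality now give uniform integrability, and \eqref{eq-riskup} follows.

Next, $\ell_{\tau_n}(x)\to\infty$ as $|x|\to\infty$, uniformly in $n$. Thus, for fixed $M$, $\min(\ell_{\tau_n},M)$ converges to $\min(\ell_\tau,M)$ uniformly on $\R$. Convergence in total variation and the independence of $R$ and $W$ give
$$
\liminf_n\inf_\phi\E\ell_{\tau_n}(R_n-\phi(W_n))\ge\inf_{a\in\R}\E\min\{\ell_\tau(R-a),M\}.
$$
As $M\to\infty$, approximate minimizers on the right stay bounded, by Fatou's lemma and the growth of $\ell_\tau$. Another application of Fatou's lemma shows that the right side tends to $r^*$. Together with \eqref{eq-riskup}, this shows that the ratio of the log-linear risk to the optimal risk tends to one. This contradicts the failure of (b) or (c).
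\done

\end{document}
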